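# The Degrees of Freedom of a Scaled Principal Component in Mixed-Frequency Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled principal component methods multiply each predictor by a data-dependent constant before extracting a factor. We ask how much in-sample fit the choice of these constants can create from noise. For $N$ Gaussian predictors observed $n$ times and a target observed $T$ times, we determine the largest $R^2$ of a mixed-data sampling (MIDAS) regression on the first component, over all squared scales in $[1-\varepsilon,1+\varepsilon]$. When $N/T\to\infty$, it is asymptotically $\min\{1,\mathrm{df}/T\}$ for an explicit number df, which grows like $\varepsilon^{3/2}$ for small $\varepsilon$. We also find, with its exact constant and at every frequency ratio, the smallest $\varepsilon$ at which one aggregated component reproduces the target without error. This threshold tends to zero. For monthly predictors and a quarterly target it is about $1.25\sqrt{T/N}$, and more frequent sampling lowers it.

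*J.E.L. Codes:* C38, C52, C55.

## 1 Introduction

Factor-MIDAS regressions summarize a large high-frequency panel by a few principal components, aggregate them over time, and use them to predict a low-frequency target (Ghysels et al., 2007; Marcellino and Schumacher, 2010). Much of their appeal is parsimony. With one component, the final regression has a single slope.

Principal components depend on the units of the predictors. Huang et al. (2022) exploit this dependence by scaling each predictor with its predictive slope. Hounyo and Li (2026) combine such scaling with the selection step of Giglio et al. (2023) in a MIDAS setting. In their algorithm every predictor has its own lag parameters, which determine its scale, and the last step optimizes all these parameters together with the regression coefficients. The single regressor is therefore chosen from a family indexed by $N$ scales.

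How many regressors is that choice worth? Counting slopes suggests one, and counting scales suggests $N$. We answer the question for a panel of Gaussian noise, where any fit is spurious.

Our first contribution is an exact formula. If each squared scale may move by at most $\varepsilon$, the first component fits the target as well as least squares on $\mathrm{df}(\varepsilon)$ independent noise regressors. The number $\mathrm{df}(\varepsilon)$ is explicit, and it does not depend on the target or on the aggregation scheme.

Our second contribution is the sharp threshold for a perfect fit. When both dimensions of the panel are large relative to $T$, the smallest rescaling that makes the aggregated component exactly proportional to the target is asymptotically
$$
c_*\,\frac{T^{2/3}}{(Nn)^{1/6}(\sqrt N+\sqrt n)^{2/3}},\qquad c_*\approx1.15 .
$$
We then give conditions under which joint estimation of predictor-specific lag parameters attains zero training error using only irrelevant predictors.

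The closest earlier results concern spectral estimators for single-index models. Lu and Li (2020) compute the correlation between a given direction and the leading eigenvector of a weighted Gaussian covariance matrix. Mondelli and Montanari (2019) and Luo et al. (2019) optimize the weighting function, and Kovačević et al. (2025) treat several indices. In our terms, these papers let each weight depend only on that predictor's covariance with the target, and they involve no temporal aggregation. We optimize over all weights in a given range, with arbitrary dependence on the whole panel.

Two other lines of work are related. Without aggregation, prescribing the leading eigenvector is a convex feasibility problem, akin to constructing a dual certificate in phase retrieval (Candès and Li, 2014). With aggregation the eigenvector is only partly prescribed, and this convexity is lost. Bordenave et al. (2020) show that small random perturbations can decorrelate a leading eigenvector. Our results describe where deliberate perturbations can send it. To our knowledge, neither the best fit nor the interpolation threshold has been determined before.

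The proofs show that whether a vector can be made the first component depends, to first order, on just two numbers: the mean and the standard deviation of its spectral distribution in the unscaled panel. We then measure the resulting set of vectors. The upper bound uses Gordon's (1988) escape theorem, and the lower bound uses the trace-free iteration familiar from orthogonal approximate message passing (Ma and Ping, 2017).

Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. All proofs of the main results are in the appendices.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathbb I$ for an identity matrix. An event holds *with high probability* (w.h.p.) if its probability tends to one. A *uniform frame* is a Haar-distributed matrix with orthonormal columns or rows. The Gaussian width of a set $\mathcal F$ is $\omega(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\gamma'f$, where $\gamma$ is a standard Gaussian vector and the expectation is over $\gamma$ only. The variables $Z$ and $H$ are independent standard normals.

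### 2.2 Model Setup

The $N\times n$ matrix $X$ holds the predictors, and $y\in\mathbb R^T$ holds the target. A $T\times n$ matrix $B$ maps a high-frequency series to its MIDAS aggregate. The frequency ratio is $n/T$, and the same-frequency case is $B=\mathbb I$.

Multiply predictor $i$ by $\sqrt{w_i}$. A *first component* of the scaled panel is a unit leading eigenvector $f$ of $X'\mathrm{diag}(w)X$. Its fit is
$$
R^2(f)=\frac{\{y'(BB')^{-1}Bf\}^2}{y'(BB')^{-1}y\;\cdot\;f'B'(BB')^{-1}Bf},
$$
with $R^2(f)=0$ if $Bf=0$. When the aggregation windows do not overlap, $BB'$ is a multiple of $\mathbb I$, and this is the usual uncentered $R^2$. Otherwise it is the generalized least squares version. In both cases $R^2(f)=1$ exactly when $Bf$ is a nonzero multiple of $y$.

For $0<\varepsilon<1$, let $R^2_{\max}(\varepsilon)$ be the supremum of $R^2(f)$ over all first components with $w\in[1-\varepsilon,1+\varepsilon]^N$. Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some such component has $R^2(f)=1$.

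### 2.3 Assumptions

**Assumption 1.** *The entries of $X$ are independent standard normals. The pair $(B,y)$ is independent of $X$, the matrix $B$ has rank $T$, and $y\neq0$.*

The target is otherwise arbitrary. It may be persistent, heavy-tailed or deterministic.

**Assumption 2.** *$T\to\infty$, $N/T\to\infty$, $n\ge T$, and $\max(N,n)\le T^C$ for some constant $C$.*

The frequency ratio may be fixed or diverge, and $N$ may be smaller or larger than $n$. The polynomial bound is used only to apply an eigenvalue rigidity theorem.

### 2.4 The Degrees-of-Freedom Function

Define the planar set
$$
\mathcal Z=\Big\{\big(\mathbb E[\varphi(Z,H)(Z^2-1)],\ \mathbb E[\varphi(Z,H)ZH]\big):\ |\varphi|\le1\Big\}.
$$
It is compact and convex, is symmetric about both axes, and contains the origin in its interior. Its support function is $(\alpha_1,\alpha_2)\mapsto\mathbb E|\alpha_1(Z^2-1)+\alpha_2ZH|$. Put
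$$
\Psi(\delta)=\max\Big\{s\sqrt{x(4-x)}-s^2:\ (x,s)\in\delta\mathcal Z,\ 0\le x\le4\Big\}.\tag{1}
$$

The only local maximum of the objective with a positive value is at $(2,1)$, where it equals one. Hence $\Psi$ increases continuously and strictly from $0$ to $1$ on $[0,\delta_1]$, where $\delta_1=\min\{\delta:(2,1)\in\delta\mathcal Z\}$, and it is constant afterwards. We write $\Psi^{-1}:[0,1]\to[0,\delta_1]$ for the inverse. Rescaling (1) gives
$$
\Psi(\delta)\sim c_0\,\delta^{3/2}\quad(\delta\to0),\qquad c_0=\max\{2s\sqrt x:\ (x,s)\in\mathcal Z,\ x\ge0\}.\tag{2}
$$

Finally, set
$$
\lambda_+=(\sqrt N+\sqrt n)^2,\qquad N_e=\frac{Nn}{\lambda_+},\qquad \delta=\frac{\varepsilon\lambda_+}{\sqrt{Nn}},\qquad \mathrm{df}(\varepsilon)=N_e\,\Psi(\delta).
$$
Here $\delta$ measures the rescaling against the width of the noise spectrum. The effective dimension $N_e$ lies between $\min(N,n)/4$ and $\min(N,n)$.

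## 3 Asymptotic Theory

### 3.1 The Best Attainable Fit

**Theorem 1.** *Under Assumptions 1 and 2, for any deterministic sequence $\varepsilon\in(0,1)$,*
$$
R^2_{\max}(\varepsilon)=\min\Big\{1,\frac{\mathrm{df}(\varepsilon)}{T}\Big\}+o_{\mathrm P}(1).
$$

Least squares on $K$ independent noise regressors gives $R^2=\min\{1,K/T\}+o_{\mathrm P}(1)$, which explains the name df. By contrast, a component with scales fixed in advance has $R^2=O_{\mathrm P}(1/T)$.

The exponent $3/2$ in (2) comes from the square-root edge of the noise spectrum. About $N_e\delta^{3/2}$ eigenvalues are close enough to the top for the rescaling to mix their eigenvectors.

### 3.2 Exact Interpolation

**Theorem 2.** *Under Assumptions 1 and 2, $\varepsilon^*/\varepsilon_0\to1$ in probability, where*
$$
\varepsilon_0=\frac{\sqrt{Nn}}{\lambda_+}\,\Psi^{-1}\Big(\min\Big\{1,\frac T{N_e}\Big\}\Big).
$$
*In particular:*

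*(i) If $n/T\to m\in[1,\infty)$, then $\varepsilon^*\sqrt{N/T}\to\sqrt m\,\Psi^{-1}(1/m)$ in probability.*

*(ii) If $n/T\to\infty$, then, with $c_*=c_0^{-2/3}$,*
$$
\varepsilon^*=(c_*+o_{\mathrm P}(1))\,\frac{T^{2/3}}{(Nn)^{1/6}(\sqrt N+\sqrt n)^{2/3}}.
$$

Above the threshold the residual is exactly zero. No predictor is discarded, and the leading eigenvalue in our construction is simple, so the result does not rely on ties. The ratio of the largest scale to the smallest tends to one.

One might expect additional high-frequency observations to make the component harder to move. For given $N$ and $T$, the threshold in (ii) instead decreases with $n$. It does so like $n^{-1/6}$ when $n\ll N$ and like $n^{-1/2}$ when $n\gg N$.

### 3.3 Joint Estimation of the MIDAS Weights

In Algorithm 1 of Hounyo and Li (2026), predictor $i$ is multiplied by the slope $\hat\Upsilon_i(\theta_{x,i})$ of the target on its own MIDAS aggregate. The $\lfloor qN\rfloor$ scaled predictors with the largest absolute covariances with the target are retained. Their first component is then aggregated by a matrix $B(\theta_f)$. Step S3 minimizes the residual sum of squares over the regression coefficients, $\theta_f$ and all the $\theta_{x,i}$.

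Call predictor $i$ *switchable* if the range of $\hat\Upsilon_i(\cdot)$ contains a neighborhood of zero.

**Proposition 1.** *Suppose that the panel contains $\lfloor qN\rfloor$ predictors which, after division by their standard deviations, satisfy Assumptions 1 and 2 with $B=B(\theta_f)$ for some $\theta_f$. The other predictors are arbitrary. If all predictors are switchable w.h.p., then w.h.p. the joint criterion has minimum zero. The minimum is attained at a parameter that gives scale zero to all the other predictors.*

A slope that is continuous on a connected parameter space is switchable as soon as it takes both signs. For lag weights that are affine in an unrestricted parameter, this happens unless the covariance with the target is constant in that parameter.

Exponential Almon weights can concentrate on any one of the lags $0,\dots,J$, so it suffices that two lag covariances differ in sign. For a Gaussian noise predictor with $m$ observations per period, the first $\ell=\min(J+1,m)$ lags use disjoint observations. The condition then fails with probability at most $2^{1-\ell}$.

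**Remark 1.** Proposition 1 concerns the joint minimization, and it does not apply if each $\theta_{x,i}$ is held at its first-stage estimate. With positive lag weights and fixed $J$, some predictors will typically not be switchable. We therefore do not present it as a counterexample to the consistency theorems of Hounyo and Li (2026).

## 4 Numerical Values

The boundary point of $\mathcal Z$ with outer normal $(1,t)$, $t>0$, is attained by $\varphi=\mathrm{sign}(Z^2-1+tZH)$. Gaussian integration by parts expresses it through modified Bessel functions:
$$
s=\frac{2e^{1/t^2}}{\pi\sqrt{1+t^2}}\,K_1\Big(\frac{\sqrt{1+t^2}}{t^2}\Big),\qquad 
x=\frac st+\frac{2e^{1/t^2}}{\pi t}\,K_0\Big(\frac{\sqrt{1+t^2}}{t^2}\Big).
$$
Optimization along this curve gives $c_0\approx0.81$, $c_*\approx1.15$ and the values in Table 1. These are numerical evaluations of the limits, and the proofs do not use them.

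**Table 1: Interpolation thresholds for a quarterly target**

| Predictor frequency | $m$ | $\Psi^{-1}(1/m)$ | Limit of $\varepsilon^*\sqrt{N/T}$ |
|---|---|---|---|
| Quarterly | 1 | 2.54 | 2.54 |
| Monthly | 3 | 0.72 | 1.25 |
| Weekly | 13 | 0.24 | 0.85 |
| Daily | 66 | 0.075 | 0.61 |

One simulation design of Hounyo and Li (2026) has $N=2000$, $T=60$ and $m=3$. For a noise panel of that size, the limit in Theorem 2(i) gives $\varepsilon^*\approx0.22$, a change of roughly ten percent in each scale. We have not assessed the finite-sample accuracy of this approximation.

## 5 Conclusion

A principal component with tunable scales has the fitting power of $\mathrm{df}(\varepsilon)$ regressors. In a large noise panel, a vanishing change of units is enough for it to reproduce a given low-frequency target. In-sample fit obtained by tuning the scales is therefore not by itself evidence of a predictive factor. Our analysis does not cover dependent or non-Gaussian noise, or panels with $N$ of the same order as $T$.

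## Appendix A: Mathematical Proofs

### A.1 Preliminaries

We condition on $(B,y)$ and multiply both by $(BB')^{-1/2}$, so that $BB'=\mathbb I$. Passing to subsequences, we may assume one of two cases.

- *Case I:* $n/T\to m\in[1,\infty)$. Then $N/n\to\infty$ and $N_e/n\to1$.
- *Case II:* $n/T\to\infty$. Then $N_e/T\to\infty$.

Put $k=N_e\delta^{3/2}$, and call a sequence $\varepsilon$ *critical* if $k/T\to k_*\in(0,\infty)$. For such a sequence $\varepsilon\to0$ and $\delta\to d$, with $d>0$ in Case I and $d=0$ in Case II. Define
$$
v(a)=a\Big(1-\frac{da}4\Big),\qquad I=\{a\ge0:v(a)\ge0\},\qquad \rho(\mathrm da)=\frac{\sqrt{v(a)}}{\pi}\,\mathrm da\ \text{ on } I,
$$
$$
\psi(x,s)=2s\sqrt{v(x)}-\sqrt d\,s^2,\qquad \psi^*=\max\{\psi(x,s):(x,s)\in\mathcal Z,\ x\in I\}.
$$
Rescaling (1) shows that $\mathrm{df}(\varepsilon)/T\to k_*\psi^*$.

Let $p=\min(N,n)$ and write $X=U\Lambda^{1/2}V'$, where $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)$. We may take $U$ and $V$ to be uniform frames, with $U,\Lambda,V$ independent. Set
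$$
a_j=\frac{\lambda_1-\lambda_j}{\varepsilon\lambda_1},\qquad A=\mathrm{diag}(a_j),\qquad S=(\mathbb I-\varepsilon A)^{1/2},\qquad M(\phi)=SU'\mathrm{diag}(\phi)US.
$$
For weights $w_i=1+\varepsilon\phi_i$ with $\phi\in[-1,1]^N$, we have $\|M(\phi)\|\le1$ and
$$
V'X'\mathrm{diag}(w)XV=\lambda_1\big[\mathbb I+\varepsilon\{M(\phi)-A\}\big].
$$
The first components are thus the vectors $Vb$, where $b$ is a unit leading eigenvector of $M(\phi)-A$. Let $\mathcal F$ be the set of all such $b$ as $\phi$ varies. It is compact and depends only on $(U,\Lambda)$.

For a unit vector $b$, put
$$
x(b)=b'Ab,\qquad s(b)=\|Ab-x(b)b\|.
$$
These are the mean and standard deviation of the law with mass $b_j^2$ at $a_j$.

Choose $L\to\infty$ with $\varepsilon L\to0$ and $L^2T/N\to0$. Let $\Pi$ project onto the coordinates with $a_j\le L$, and let $\Pi^\perp=\mathbb I-\Pi$. By Lemma 1,
$$
\operatorname{rank}\Pi=o_{\mathrm P}(N),\qquad \sum_{a_j>L}a_j^{-2}=o_{\mathrm P}(k),\qquad \|(S-\mathbb I)\Pi\|\le\varepsilon L\to0.\tag{A1}
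$$

### A.2 Proof of Theorem 1

Both $R^2_{\max}$ and df are nondecreasing in $\varepsilon$. Moreover, $k_*\psi^*$ tends to zero with $k_*$ and is at least one for large $k_*$. By comparison, it suffices to treat critical sequences.

*Upper bound.* Complete $V$ to a Haar orthogonal matrix $\tilde V$, and regard $\mathcal F$ as a subset of $\mathbb R^n$. The matrix $B\tilde V$ is a uniform frame independent of $\mathcal F$. By Lemma 4, it is enough to show that
$$
\omega(\mathcal F)^2\le k\{\psi^*+o_{\mathrm P}(1)\}.\tag{A2}
$$

Fix $\eta>0$. For $(x_0,s_0)\in\mathcal Z$ with $x_0\in I$ and $s_0\ge0$,
$$
\inf_{0<\beta<2/\sqrt d}\Big\{\frac{s_0^2}\beta-\sqrt d\,s_0^2+\beta v(x_0)\Big\}\le\max\{\psi(x_0,s_0),0\}\le\psi^*.
$$
To see this, take $\beta=s_0/\sqrt{v(x_0)}$ if it lies in the range. Otherwise let $\beta\to0$ when $s_0=0$, and $\beta\to2/\sqrt d$ when $s_0>0$.

By (B1), the expression in braces is $\beta^{-1}$ times the mean of the quadratic $Q_{x_0,\beta}$ of Lemma 3 under a law with mean $x_0$ and standard deviation $s_0$. Moving $x_0$ slightly if it is an endpoint of $I$, we obtain an admissible pair $(x,\beta)$ such that
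$$
b'Q_{x,\beta}(A)b\le\beta(\psi^*+\eta)\tag{A3}
$$
whenever $(x(b),s(b))$ lies in a neighborhood of $(x_0,s_0)$. By compactness, finitely many of these neighborhoods cover all the points $(x_0,s_0)$. Denote the corresponding quadratics and parameters by $Q_l$ and $\beta_l$.

By Lemma 6, w.h.p. every $b\in\mathcal F$ has $\|Ab\|\le2$, and $\Pi b/\|\Pi b\|$ satisfies (A3) for some $l$. The Cauchy–Schwarz inequality gives
$$
\sup_{b\in\mathcal F}\gamma'b\le(\psi^*+\eta)^{1/2}\max_l\beta_l^{1/2}\|Q_l(A)^{-1/2}\gamma\|+2\Big(\sum_{a_j>L}\gamma_j^2/a_j^2\Big)^{1/2}.
$$

By Lemmas 1 and 3, each $Q_l(A)$ is w.h.p. bounded below by a positive constant, and $\beta_l\operatorname{tr}Q_l(A)^{-1}/k\to1$. Each norm in the maximum is a Lipschitz function of $\gamma$ with bounded constant, so the maximum has expectation at most $\sqrt k\{1+o_{\mathrm P}(1)\}$. The last term has expectation $o_{\mathrm P}(\sqrt k)$ by (A1). This proves (A2).

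*Lower bound.* Choose $(x,s)$ in the interior of $\mathcal Z$ with $\psi(x,s)>0$ as close to $\psi^*$ as desired, and with $\kappa=k_*\psi(x,s)\ne1$. The pair $(x,\beta)$ with $\beta=s/\sqrt{v(x)}$ is admissible.

In Case I let $r=n$. In Case II let $r=\lceil KT\rceil$ for a large constant $K$. Let $V_r$ consist of the first $r$ columns of $V$, let $A_r$ be the corresponding block of $A$, and put $G=Q_{x,\beta}(A_r)^{-1}$.

By Lemma 1, $A_r$ is bounded w.h.p. Its spectral distribution converges to the normalization of $\rho$ in Case I. In Case II it converges to the normalization of $\rho$ restricted to an interval that increases to $I$ as $K\to\infty$. Lemma 3 therefore shows that the quantities $(x_G,s_G,\kappa_G)$ of Lemma 5 equal $(x,s,\kappa)$ in Case I and tend to $(x,s,\kappa)$ as $K\to\infty$ in Case II.

We can write $BV_r=\Xi O$, where $O$ is a uniform $T\times r$ frame independent of the invertible matrix $\Xi$. In Case I, take $\Xi=\mathbb I$. In Case II, represent $B\tilde V$ as $(\Gamma\Gamma')^{-1/2}\Gamma$ for a standard Gaussian $T\times n$ matrix $\Gamma$ whose first $r$ columns form $\Gamma_1$. Then take
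$$
O=(\Gamma_1\Gamma_1')^{-1/2}\Gamma_1,\qquad \Xi=(\Gamma\Gamma')^{-1/2}(\Gamma_1\Gamma_1')^{1/2}.
$$
The condition number of $\Xi$ is $1+O(K^{-1/2})$ w.h.p. Hence $\Xi$ changes squared cosines by $O(K^{-1/2})$, and it preserves proportionality.

Apply Lemma 5, conditionally on $(\Lambda,\Xi)$, with target $\Xi^{-1}y$. For large $K$ it gives a unit vector $b$, not depending on $U$, with the following properties w.h.p.

- We have $\Pi b=b$, and $(x(b),s(b))$ lies in a fixed compact subset of the interior of $\mathcal Z$.
- If $\kappa<1$, then $R^2(Vb)$ is at least $\kappa$ minus an arbitrarily small constant.
- If $\kappa>1$, then $R^2(Vb)=1$.

Lemma 7 supplies a first component with the same fit as $Vb$. This proves the lower bound. It also proves that
$$
k_*\psi^*>1\quad\Longrightarrow\quad\text{w.h.p. some first component has }R^2=1.\tag{A4}
$$
∎

### A.3 Proof of Theorem 2

Fix $\eta\in(0,1)$. The sequences $(1\pm\eta)\varepsilon_0$ are critical.

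At $\varepsilon=(1-\eta)\varepsilon_0$ we have $\lim\mathrm{df}/T<1$. This follows from the strict monotonicity of $\Psi$ in Case I and from (2) in Case II. Theorem 1 then gives $\varepsilon^*\ge(1-\eta)\varepsilon_0$ w.h.p.

At $\varepsilon=(1+\eta)\varepsilon_0$ we likewise have $\lim\mathrm{df}/T>1$, except in Case I with $m=1$. Outside that case, (A4) gives $\varepsilon^*\le(1+\eta)\varepsilon_0$ w.h.p.

If $m=1$, then $d=(1+\eta)\delta_1$, and we take $b=V'B'y/\|y\|$. This vector is uniform on the sphere and independent of $A$. Hence $(x(b),s(b))$ converges to the mean and standard deviation of normalized $\rho$, which are $(2/d,1/d)$. This point is interior to $\mathcal Z$, and $BVb=y/\|y\|$. Lemma 7 gives the same upper bound.

Statements (i) and (ii) follow by substitution, using (2) for the latter. ∎

### A.4 Proof of Proposition 1

By Theorem 2 and its proof, w.h.p. there are positive weights $w_i$ for the standardized noise predictors whose first component $f$ is unique up to sign and has $B(\theta_f)f$ a nonzero multiple of $y$.

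Let $\sigma_i$ be the standard deviations of these predictors. For a small enough common $c>0$, switchability allows us to set $\hat\Upsilon_i=c\sqrt{w_i}/\sigma_i$ for them and $\hat\Upsilon_i=0$ for all others. The others have screening statistic zero, so the selection step retains all $\lfloor qN\rfloor$ noise predictors. The first extracted factor is therefore proportional to $f$, and its aggregate fits $y$ exactly. ∎

## Appendix B: Technical Lemmas and Their Proofs

Lemmas 1, 3, 6 and 7 use the notation of Appendix A.1 for a critical sequence. Limits of random quantities are in probability.

**Lemma 1.** *If $F$ is continuous on $[0,\infty)$ and $(1+a^2)F(a)$ is bounded, then $k^{-1}\operatorname{tr}F(A)\to\int F\,\mathrm d\rho$. In Case I, also $a_p\to4/d$.*

*Proof.* In Case I, the spectral distribution of $(X'X-N\mathbb I)/\sqrt{Nn}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). The singular values of $X$ lie within $\sqrt n+O_{\mathrm P}(1)$ of $\sqrt N$ (Davidson and Szarek, 2001), so the extreme eigenvalues converge to $\pm2$. Both claims follow from $k/n\to d^{3/2}$ and $\delta a_j=\{1+o_{\mathrm P}(1)\}(\lambda_1-\lambda_j)/\sqrt{Nn}$.

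In Case II, define the Marchenko–Pastur locations $t_j$ by
$$
\int_0^{t_j}\frac{Nn\sqrt{t(4-t)}}{2\pi(\lambda_+-t\sqrt{Nn})}\,\mathrm dt=j.
$$
The rigidity theorem of Bloemendal et al. (2014) applies because $\log N$ and $\log n$ are of the same order. It implies that, for each $\eta>0$, w.h.p.
$$
|\lambda_j-\lambda_++t_j\sqrt{Nn}|\le\sqrt{Nn}\,p^{\eta-2/3}\qquad\text{for all }j\le p/2.
$$
Since $\delta$ is of order $(T/p)^{2/3}$ and $p\le T^C$, we obtain $a_j=\{1+o_{\mathrm P}(1)\}t_j/\delta+o_{\mathrm P}(1)$ uniformly over these $j$.

The integrand is asymptotic to $N_e\sqrt t/\pi$ as $t\to0$, uniformly in $N$ and $n$. This proves the claim for compactly supported $F$.

For $t\le1$ the integrand is at most a constant times $N_e\sqrt t$. Thus w.h.p. $1+a_j\ge c(j/k)^{2/3}$ for all $j\le p$ and some $c>0$, where monotonicity covers $j>p/2$. The terms with $j>Kk$ then contribute $O(K^{-1/3})$, and we let $K\to\infty$. ∎

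Part (i) of the next lemma is a version of the fact that, in sufficiently low dimension, all projections of a Gaussian sample look Gaussian (Bickel et al., 2018).

**Lemma 2.** *Let $U$ be a uniform $N\times r$ frame with $2\le r=o(N)$. For orthonormal $b,g\in\mathbb R^r$, put $\zeta_i=\sqrt N\,((Ub)_i,(Ug)_i)'$, and let $\zeta=(Z,H)'$.*

*(i) The empirical law of the $\zeta_i$ converges to the law of $\zeta$ in the quadratic Wasserstein distance, uniformly in $(b,g)$.*

*(ii) For deterministic $(b,g)$ and a bounded, almost everywhere continuous function $\varphi$,*
$$
\big\|U'\mathrm{diag}(\varphi(\zeta_i))U-\mathbb E\varphi(\zeta)\,\mathbb I-(b,g)\Delta_\varphi(b,g)'\big\|\to0,\qquad\Delta_\varphi=\mathbb E[\varphi(\zeta)(\zeta\zeta'-\mathbb I)].
$$

*Proof.* (i) Write $U=\Gamma(\Gamma'\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. Since $\|U-\Gamma/\sqrt N\|\to0$, we may replace $\sqrt NU$ by $\Gamma$.

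For a fixed pair, the Wasserstein distance is an $N^{-1/2}$-Lipschitz function of $\Gamma$. Its mean does not depend on the pair and tends to zero. For large $N$, it therefore exceeds $\eta$ with probability at most $e^{-N\eta^2/8}$. The orthonormal pairs have an $\eta$-net of size $e^{O(r)}$, and the distance is Lipschitz in the pair with constant $\|\Gamma\|/\sqrt N=O_{\mathrm P}(1)$. A union bound proves (i).

(ii) The block on the span of $b$ and $g$ converges by (i). Given $(Ub,Ug)$, the remaining columns of the frame are within $o_{\mathrm P}(1)$ in operator norm of $\Gamma_2/\sqrt N$, for an independent standard Gaussian matrix $\Gamma_2$. Write $\Phi=\mathrm{diag}(\varphi(\zeta_i))$. Bernstein's inequality and a net give
$$
\|\Gamma_2'\Phi\Gamma_2/N-(\operatorname{tr}\Phi/N)\,\mathbb I\|=O_{\mathrm P}(\sqrt{r/N}).
$$
The off-diagonal block is $O_{\mathrm P}(\sqrt{r/N})$ by a second-moment calculation. Finally, $\operatorname{tr}\Phi/N\to\mathbb E\varphi(\zeta)$ by (i). ∎

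Call $(x,\beta)$ *admissible* if $x$ is interior to $I$ and $0<\beta<2/\sqrt d$. Define
$$
Q_{x,\beta}(a)=\Big(1-\frac{\beta\sqrt d}2\Big)^2(a-x)^2+\beta^2v(a).
$$
Under any law with mean $x$ and standard deviation $s$, this quadratic has mean
$$
(1-\beta\sqrt d)s^2+\beta^2v(x).\tag{B1}
$$

**Lemma 3.** *Let $(x,\beta)$ be admissible, $Q=Q_{x,\beta}$ and $s=\beta\sqrt{v(x)}$. Then $Q(a)/(1+a^2)$ is bounded below on $I$ by a positive constant, and $\int Q^{-1}\mathrm d\rho=1/\beta$. The probability law proportional to $Q^{-2}\mathrm d\rho$ has mean $x$ and standard deviation $s$. Moreover,*
$$
\frac{(\int Q^{-1}\mathrm d\rho)^2}{\int Q^{-2}\mathrm d\rho}=\psi(x,s).
$$

*Proof.* The lower bound is immediate from the definition. Consider
$$
F(z)=(1-\beta\sqrt d/2)(z-x)+\beta\sqrt{-v(z)},
$$
with the branch of the root that maps the upper half-plane into itself. On the real line, $F$ is negative to the left of $I$, positive to its right, and nonreal in its interior. It is also nonzero at the endpoints, and $F(z)/z\to1$ at infinity.

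Hence $1/F$ is the Cauchy transform of a probability law. By Stieltjes inversion its density is $\beta\sqrt v/(\pi Q)$ on $I$. This gives $\int Q^{-1}\mathrm d\rho=1/\beta$.

Let $m_j=\int(a-x)^jQ^{-2}\mathrm d\rho$. Differentiating the identity in $x$ gives $m_1=0$. The identity itself and its derivative in $\beta$ then read
$$
(1-\beta\sqrt d)m_2+\beta^2v(x)m_0=\beta^{-1},\qquad-\sqrt d\,m_2+2\beta v(x)m_0=\beta^{-2}.
$$
Solving yields $m_2/m_0=\beta^2v(x)$ and $\beta^{-2}/m_0=\beta v(x)(2-\beta\sqrt d)=\psi(x,s)$. ∎

**Lemma 4.** *Let $O$ be a uniform $T\times n$ frame with $T\to\infty$. Let $y\ne0$ and a compact set $\mathcal F$ of unit vectors be deterministic. Then*
$$
\sup_{f\in\mathcal F}\cos^2(Of,y)\le\omega(\mathcal F)^2/T+o_{\mathrm P}(1).
$$

*Proof.* It suffices to fix $0<t<t'<1$, assume $\omega(\mathcal F)^2\le tT$, and show that the supremum is at most $t'$ w.h.p.

Let $P_2$ project onto a uniformly random plane, spanned by independent standard Gaussian vectors $\gamma_1,\gamma_2$. For each fixed angle $\theta$, Gaussian concentration gives
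$$
\sup_{f\in\mathcal F}(\gamma_1\cos\theta+\gamma_2\sin\theta)'f=\omega(\mathcal F)+O_{\mathrm P}(1).
$$
Taking a fine finite grid of angles, we obtain
$$
n\sup_{f\in\mathcal F}\|P_2f\|^2\le\{t+o_{\mathrm P}(1)\}T.\tag{B2}
$$

Put $u=O'y/\|y\|$. If $T=n$, the squared cosine is $(u'f)^2$, and (B2) suffices. Suppose that $T<n$. Let $\mathcal K$ be the set of unit vectors $e\perp u$ for which there is a unit vector $o\perp e$ with
$$
(u'o)^2\ge t',\qquad\mathcal F\cap\mathrm{span}(o,e)\ne\emptyset.
$$
If some $f\in\mathcal F$ has $\cos^2(Of,y)\ge t'$, then $\mathcal K$ meets $\ker O$. This follows by splitting $f$ into its parts in the row space and in the kernel of $O$.

Let $\gamma$ be standard Gaussian in $u^\perp$, and let $P_2$ project onto $\mathrm{span}(u,\gamma)$. The matrix of inner products between $(u,\gamma/\|\gamma\|)$ and $(o,e)$ is a triangular contraction. Its least singular value is therefore at least its absolute determinant, which is at least $\sqrt{t'}\,|\gamma'e|/\|\gamma\|$. Consequently,
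$$
t'\sup_{e\in\mathcal K}(\gamma'e)^2\le\|\gamma\|^2\sup_{f\in\mathcal F}\|P_2f\|^2.
$$
By (B2) and Gaussian concentration conditional on $u$, we get $\omega(\mathcal K)\le\{\sqrt{t/t'}+o_{\mathrm P}(1)\}\sqrt T$.

Given $u$, the kernel of $O$ is a uniform subspace of $u^\perp$ with codimension $T-1$. Gordon's (1988) theorem states that a uniform subspace of codimension $\ell$ misses a closed subset $\mathcal K$ of the sphere w.h.p. if $\sqrt\ell-\omega(\mathcal K)\to\infty$. This completes the proof. ∎

**Lemma 5.** *Let $O$ be a uniform $T\times r$ frame with $T/r\to\tau\in(0,1]$, and let $y\ne0$. Let $A_r$ be deterministic, diagonal and bounded, with a limiting spectral distribution, and let $G$ be a fixed positive continuous function of $A_r$.*

*Denote by $(x_G,s_G)$ the limiting mean and standard deviation of the law with mass proportional to $G_{jj}^2$ at $(A_r)_{jj}$. Suppose that*
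$$
\kappa_G=\lim\frac{(\operatorname{tr}G)^2}{T\operatorname{tr}G^2}\ne1.
$$
*For each $\eta>0$ there is a unit vector $b=b(O)$ such that w.h.p. $(x(b),s(b))$ is within $\eta$ of $(x_G,s_G)$, and:*

*(i) if $\kappa_G<1$, then $\cos^2(Ob,y)\ge\kappa_G-\eta$;*

*(ii) if $\kappa_G>1$, then $Ob$ is a nonzero multiple of $y$.*

*Proof.* Write $\overline{\operatorname{tr}}$ for the limit of $r^{-1}\operatorname{tr}$, and normalize $G$ so that $\overline{\operatorname{tr}}\,G=1$. Put
$$
P=O'O,\qquad u=O'y/\|y\|,\qquad P_0=P/\tau-\mathbb I,\qquad G_0=G-\mathbb I,
$$
and let $p_1=1/\tau-1$ and $p_2=\overline{\operatorname{tr}}\,G_0^2$. Then $\kappa_G=(1+p_1)/(1+p_2)$.

Define $h_j=(P_0G_0)^ju$. We claim that, for every continuous function $F$ of $A_r$,
$$
h_i'Fh_j\to\mathbf 1\{i=j\}(p_1p_2)^j\,\overline{\operatorname{tr}}\,F,\qquad h_i'G_0P_0G_0h_j\to0.\tag{B3}
$$

Given $P$, the vector $u$ is uniform on the unit sphere of its range. Hence $u'Wu\to\overline{\operatorname{tr}}\{(\mathbb I+P_0)W\}$ for each product $W$ of the matrices involved.

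The matrices $P$ and $A_r$ are asymptotically free (Collins and Śniady, 2006). This means that $\overline{\operatorname{tr}}$ vanishes on alternating products of centered functions of the two. The limit of $u'Wu$ is therefore zero if $W$ is such a product and begins and ends with a function of $A_r$. This proves the second part of (B3), and the first part for centered $F$.

It remains to take $F=\mathbb I$. Since $P_0u=p_1u$, we have $h_0'h_j=p_1h_0'G_0h_{j-1}\to0$ for $j\ge1$. Since $P_0^2=p_1\mathbb I+(p_1-1)P_0$, we have $h_i'h_j=p_1p_2\,h_{i-1}'h_{j-1}+o_{\mathrm P}(1)$ for $i,j\ge1$. Induction proves (B3).

Let $c=1/\max(p_1,p_2)$, so that $c^2p_1p_2<1$. For a large fixed $\ell$, set
$$
h=\sum_{j=0}^\ell(-c)^jh_j,\qquad b_0=Gh.
$$
By (B3), $u'b_0\to1$, and $b_0/\|b_0\|$ has limiting moments $(x_G,s_G)$. Also $h=u-cP_0G_0h-(-c)^{\ell+1}h_{\ell+1}$, and so
$$
Pb_0-u=(1-cp_1)PG_0h-(-c)^{\ell+1}Ph_{\ell+1}.
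$$
Let $T\to\infty$ and then $\ell\to\infty$. By (B3),
$$
\|Pb_0-u\|^2\to\frac{\tau p_2(1-cp_1)^2}{1-c^2p_1p_2}=\max\{\kappa_G^{-1}-1,\,0\}.
$$

Since $\cos^2(Ob_0,y)=(u'b_0)^2/\|Pb_0\|^2$, normalizing $b_0$ proves (i).

For (ii), normalize $b_0-(Pb_0-u)$ instead. Its image under $O$ is a nonzero multiple of $y$. The correction is arbitrarily small and $A_r$ is bounded, so the two moments change arbitrarily little. ∎

The last two lemmas characterize the vectors that rescaling can turn into the first component.

**Lemma 6.** *Every $b\in\mathcal F$ satisfies $\|Ab\|\le2$. With $\tilde b=\Pi b/\|\Pi b\|$, the distance from $(x(\tilde b),s(\tilde b))$ to $\mathcal Z$ tends to zero uniformly over $b\in\mathcal F$.*

*Proof.* Let $M(\phi)b=(A+\nu\mathbb I)b$, where $\nu$ is the largest eigenvalue of $M(\phi)-A$. Since $a_1=0$, $A\succeq0$ and $\|M(\phi)\|\le1$, we have $|\nu|\le1$. Hence $\|Ab\|\le2$ and $\|\Pi^\perp b\|\le2/L$. All remainders below are uniform in $\phi$ and $b$.

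For fixed $\ell$, Lemma 1 gives $a_\ell\to0$. Averaging the first $\ell$ diagonal entries of $M(\phi)-A$ yields
$$
\nu\ge\frac1N\sum_i\phi_i\chi_i-o_{\mathrm P}(1),\qquad\chi_i=\frac N\ell\sum_{j\le\ell}U_{ij}^2.
$$
Each $\chi_i$ has mean one and variance at most $2/\ell$, so $N^{-1}\sum_i|\chi_i-1|$ has mean at most $\sqrt{2/\ell}$. Letting $\ell\to\infty$, we obtain
$$
\nu\ge\frac1N\sum_i\phi_i-o_{\mathrm P}(1).\tag{B4}
$$

Apply $\Pi$ to the eigenvector equation. By (A1),
$$
(A+\nu\mathbb I)\tilde b=\Pi U'\mathrm{diag}(\phi)U\tilde b+o_{\mathrm P}(1).
$$
Write $A\tilde b=x\tilde b+sg$, where $(x,s)=(x(\tilde b),s(\tilde b))$ and $g\perp\tilde b$ is a unit vector in the range of $\Pi$. Put $(Z_i,H_i)=\sqrt N((U\tilde b)_i,(Ug)_i)$. Taking inner products with $\tilde b$ and $g$ and using (B4) gives
$$
x\le\frac1N\sum_i\phi_i(Z_i^2-1)+o_{\mathrm P}(1),\qquad s=\frac1N\sum_i\phi_iZ_iH_i+o_{\mathrm P}(1).
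$$

Lemma 2(i) applies to the columns of $U$ selected by $\Pi$. Uniformly over unit vectors $(\alpha_1,\alpha_2)$ with $\alpha_1\ge0$, it gives
$$
\alpha_1x+\alpha_2s\le\mathbb E|\alpha_1(Z^2-1)+\alpha_2ZH|+o_{\mathrm P}(1).
$$
The same holds for $\alpha_1<0$, because $x\ge0$ and the expectation is even in $\alpha_1$. The expectation is the support function of $\mathcal Z$, which proves the claim. ∎

**Lemma 7.** *Let $b$ be a unit vector such that $(b,\Lambda,V)$ is independent of $U$. Suppose that w.h.p. $\Pi b=b$ and $(x(b),s(b))$ lies in a fixed compact subset of the interior of $\mathcal Z$. Then w.h.p. there is $\phi\in[-1,1]^N$ such that $M(\phi)-A$ has a simple largest eigenvalue, with an eigenvector $\hat b$ satisfying $BV\hat b=BVb$.*

*Proof.* Condition on $(b,\Lambda,V)$. Passing to subsequences, we may treat these as deterministic and assume that $(x(b),s(b))\to(x,s)$. Write $Ab=x(b)b+s(b)g$, with $g\perp b$ a unit vector in the range of $\Pi$.

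*Step 1: approximate weights.* Choose $\mu>0$ with $(x+\mu,s)$ still interior to $\mathcal Z$. This point is $c$ times a boundary point, for some $c\in(0,1)$. Let $(\alpha_1,\alpha_2)$ be an outer normal at that boundary point. The maximizer in the definition of the support function is almost surely unique, so
$$
\varphi=c\,\mathrm{sign}\{\alpha_1(Z^2-1)+\alpha_2ZH\}
$$
gives a matrix $\Delta_\varphi$ with first column $(x+\mu,s)'$.

The quadratic form $\alpha_1Z^2+\alpha_2ZH$ has a nonpositive eigenvalue. Let $Y$ be the coordinate along its eigenvector. Given the other coordinate, $\varphi$ is nonincreasing in $Y^2$, and hence $\mathbb E[\varphi(Y^2-1)]\le0$. It follows that $\Delta=(b,g)\Delta_\varphi(b,g)'$ has at most one positive eigenvalue.

Put $\phi_i^0=\varphi(\sqrt N(Ub)_i,\sqrt N(Ug)_i)$ and $\nu=\mathbb E\varphi+\mu$. Fix $0<\eta<\min\{1-c,\mu/4\}$.

*Step 2: an exact eigenvector.* Let $D$ equal $(A+\nu\mathbb I)^{-1}$ on the range of $\Pi^\perp$ and zero on the range of $\Pi$. Then $\|D\|\to0$. For $\phi\in[-1,1]^N$ define
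$$
\hat b(\phi)=\{\mathbb I-DM(\phi)\}^{-1}b,\qquad\xi(\phi)=U'\mathrm{diag}(\phi)US\,\hat b(\phi).
$$
Uniformly in $\phi$, we have $\|S\hat b(\phi)-b\|\to0$. Also $\hat b=b+DS\xi$ and $M(\phi)\hat b=S\xi$.

Let $\mathcal L$ be the sum of the ranges of $\Pi$ and $SDV'B'$. These two ranges are orthogonal, and $\dim\mathcal L=o(N)$. Let $P_{\mathcal L}$ project onto $\mathcal L$, and put $\xi^*=S^{-1}(A+\nu\mathbb I)b$. We seek $\phi$ with
$$
P_{\mathcal L}\,\xi(\phi)=\xi^*.\tag{B5}
$$

Equation (B5) gives what we need. Its component in the range of $\Pi$ is $\Pi M\hat b=(A+\nu\mathbb I)\Pi\hat b$, and the definition of $\hat b$ gives the same equation with $\Pi^\perp$. Thus $\hat b$ is an eigenvector of $M(\phi)-A$ with eigenvalue $\nu$. The other component of (B5) is $BVDS\xi=0$, that is, $BV\hat b=BVb$.

Lemma 2(ii), applied on $\mathcal L$, shows that
$$
\|P_{\mathcal L}U'\mathrm{diag}(\phi^0)UP_{\mathcal L}-(\mathbb E\varphi)P_{\mathcal L}-\Delta\|\to0.\tag{B6}
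$$
Since $(\mathbb E\varphi)b+\Delta b=(x+\nu)b+sg=\xi^*+o(1)$, we have, uniformly over $z\in[-\eta,\eta]^N$,
$$
P_{\mathcal L}\,\xi(\phi^0+z)-\xi^*=\mathcal Dz-e(z),\qquad\mathcal Dz=P_{\mathcal L}U'\mathrm{diag}(z)Ub.
$$
Here $e$ is continuous and $\sup_z\|e(z)\|\to0$.

At a unit vector $u\in\mathcal L$, the support function of $\mathcal D([-\eta,\eta]^N)$ is $\eta\sum_i|(Uu)_i(Ub)_i|$. By Lemma 2(i), it is at least
$$
\eta\Big\{\min_\theta\mathbb E|Z(Z\cos\theta+H\sin\theta)|-o_{\mathrm P}(1)\Big\},
$$
uniformly in $u$. The image of the cube therefore contains a ball of fixed radius in $\mathcal L$ w.h.p.

The correspondence $z\mapsto\{z'\in[-\eta,\eta]^N:\mathcal Dz'=e(z)\}$ then has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $z$. The vector $\phi=\phi^0+z$ lies in $[-1,1]^N$ and solves (B5).

*Step 3: the eigenvector is the leading one.* For a unit vector $u$, put $u_1=\Pi u$ and $u_2=\Pi^\perp u$. By (A1), (B6) and $\|M(\phi)\|\le1$,
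$$
u'\{A+\nu\mathbb I-M(\phi)\}u\ge\{\mu-\eta-o_{\mathrm P}(1)\}\|u_1\|^2-2\|u_1\|\|u_2\|+(L-2)\|u_2\|^2-u'\Delta u.
$$
Since $L\to\infty$, w.h.p. this is at least $\mu/2-u'\Delta u$ for all $u$.

By Step 1, $A+\nu\mathbb I-M(\phi)$ is therefore positive definite on a hyperplane, and so it has at most one nonpositive eigenvalue. Its kernel contains $\hat b$, which is nonzero because $\Pi\hat b=b$. Hence $\nu$ is the simple largest eigenvalue of $M(\phi)-A$. ∎

## References

Bai, Z. D. and Y. Q. Yin (1988). Convergence to the semicircle law. *Annals of Probability* 16, 863–875.

Bickel, P. J., G. Kur, and B. Nadler (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences* 115, 9151–9156.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability* 19(33).

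Bordenave, C., G. Lugosi, and N. Zhivotovskiy (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probability Theory and Related Fields* 177, 1103–1135.

Candès, E. J. and X. Li (2014). Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Foundations of Computational Mathematics* 14, 1017–1026.

Collins, B. and P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* 264, 773–795.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Ghysels, E., A. Sinko, and R. Valkanov (2007). MIDAS regressions: Further results and new directions. *Econometric Reviews* 26, 53–90.

Giglio, S., D. Xiu, and D. Zhang (2023). Prediction when factors are weak. Becker Friedman Institute Working Paper 2023-47.

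Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106.

Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Huang, D., F. Jiang, K. Li, G. Tong, and G. Zhou (2022). Scaled PCA: A new approach to dimension reduction. *Management Science* 68, 1678–1695.

Kovačević, F., Y. Zhang, and M. Mondelli (2025). Spectral estimators for multi-index models: Precise asymptotics and optimal weak recovery. arXiv:2502.01583.

Lu, Y. M. and G. Li (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference* 9, 507–541.

Luo, W., W. Alghamdi, and Y. M. Lu (2019). Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Transactions on Signal Processing* 67, 2347–2356.

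Ma, J. and L. Ping (2017). Orthogonal AMP. *IEEE Access* 5, 2020–2033.

Marcellino, M. and C. Schumacher (2010). Factor MIDAS for nowcasting and forecasting with ragged-edge data: A model comparison for German GDP. *Oxford Bulletin of Economics and Statistics* 72, 518–550.

Mondelli, M. and A. Montanari (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics* 19, 703–773.
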